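# A Short Proof of the Weak Limit Theorem for Univariate k-Mean Clustering with a Singular Hessian

Claude

*Autonomous unpublished manuscript*

A sample from a distribution on the line is divided into $k\ge 2$ groups by $k$-mean clustering. Serinko and Babu described the limit laws of the split points and the group means when the Hessian of the criterion is singular. They assume a finite second moment, a unique optimum, a positive continuous density near the cut points, and a regular variation condition on the gradient along the degenerate directions. Under these assumptions the limit laws are derived here by a short comparison of values of the criterion.

The argument also shows that the published statement needs a proviso. The estimator has two natural scales, one on each side of the optimum. A nonzero weak limit exists if and only if their ratio converges in $[0,\infty]$, which the original proof takes for granted. A perturbed double exponential distribution satisfies all the published assumptions and violates this one.

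*Key words and phrases:* $k$-mean clustering, singular Hessian, $M$-estimation, regular variation, double exponential distribution.

## 1. Introduction

Let $F$ be a distribution function on $\mathbb R$ with finite second moment, and let $F_n$ be the empirical distribution function of an i.i.d. sample $X_1,\dots,X_n$ from $F$. For $c\in\mathbb R^k$ put

$$W(c)=\int\min_j\,(x-c_j)^2\,dF(x),\qquad W_n(c)=\int\min_j\,(x-c_j)^2\,dF_n(x).$$

The cluster center vector $\mu$ minimizes $W$. It divides the line into $k$ intervals, whose cumulative probabilities form the split point vector $p\in\mathbb R^{k-1}$. Minimizing $W_n$ gives the estimators $\hat\mu_n$ and $\hat p_n$.

Hartigan [3] and Pollard [6] proved asymptotic normality of these estimators under conditions that include a nonsingular Hessian. Serinko and Babu [9] took up the singular case. Their main result [9, Theorem 2] asserts, under conditions (H1)–(H4) recalled below, that $a_n(\hat p_n-p)\Rightarrow Xe$ for some $a_n\to\infty$. Here $e$ spans the kernel of the Hessian, and $X$ has one of six explicit forms.

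Their proof linearizes the sample gradient by Bahadur's representation. It splits $\hat p_n-p$ along the eigenspaces of the Hessian at a random point, and controls the pieces by perturbation theory and a Moore–Penrose inverse. It ends with a Skorohod construction and a case analysis.

The proof given here uses none of these devices. A deterministic lemma, proved with a Lagrange multiplier, shows that the population criterion deteriorates most slowly along the fixed line through $e$, up to a factor $1+o(1)$. The estimator is then compared with points on that line slightly nearer to and slightly farther from the optimum. These comparisons give the rate and the limit law together. Apart from the law of large numbers and the central limit theorem, the results quoted are Donsker's theorem and a textbook lemma on monotone functions.

One correction is unavoidable. The case analysis in [9] presumes that a certain ratio of norming constants has a limit. Conditions (H1)–(H4) do not imply this, and without it the conclusion is false (Example 2). Theorem 1 below describes the estimators under (H1)–(H4) alone. Theorem 2 deduces the conclusion of [9] whenever the ratio converges, and shows that it fails otherwise. The theorem of [9] is thus obtained in every case in which it is true.

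The limit laws are among those found by Smirnov [10] for sample quantiles and by Ferger [2] for convex criteria in one variable, where a balance between the two sides is also required. Reading off tail probabilities from a monotone derivative is their method. Radchenko [8] treats singular Hessians, including a $k$-mean example, when the criterion has an expansion in homogeneous terms. Nakabayashi [5] treats Fréchet means when the whole gradient or its inverse has a scaling limit, and gives an example in that setting for which no norming works. These results have different hypotheses and are not used here.

Section 2 lists the assumptions and two preliminary lemmas. Section 3 contains the limit theorems, and Section 4 gives two examples with $k=2$. The preliminary lemmas are proved in the Appendix.

## 2. Assumptions and Preliminary Results

Write $Q=F^{-1}$ and $V_k=\{t:0<t_1<\dots<t_{k-1}<1\}$, with $t_0=0$ and $t_k=1$. The group means and the split function are

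$$\mu_j(t)=\frac1{t_j-t_{j-1}}\int_{t_{j-1}}^{t_j}Q,\qquad B(t)=\sum_{j=1}^k(t_j-t_{j-1})\mu_j(t)^2-\Big(\int_0^1Q\Big)^2 .$$

Since $Q\in L^2(0,1)$, the function $B$ extends continuously to the closure $\bar V_k$, with empty groups contributing nothing. Let $B_n$ be defined in the same way from $Q_n=F_n^{-1}$. Then $\hat p_n$ is any measurable maximizer of $B_n$ in $V_k$, and $\hat\mu_n$ is the corresponding vector of sample group means.

The first three assumptions of [9] are as follows.

**(H1)** $\int x^2\,dF<\infty$.

**(H2)** $B$ attains its maximum at a single point $p\in V_k$.

**(H3)** $F$ has a positive continuous derivative near each $q_j=Q(p_j)$, $1\le j<k$.

Put $\mu=\mu(p)$ and $C_j=(q_{j-1},q_j]$, where $q_0=-\infty$ and $q_k=\infty$. By (H3), $F(q_j)=p_j$ and $\mu_j<q_j<\mu_{j+1}$. Moreover, $\mu(t)$ and $B(t)$ are $C^2$ near $p$, with

$$\partial_jB(t)=[\mu_{j+1}(t)-\mu_j(t)]\,[\mu_{j+1}(t)+\mu_j(t)-2Q(t_j)].\tag{1}$$

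Hence $q_j=(\mu_j+\mu_{j+1})/2$. The Jacobian $M$ of $\mu(t)$ at $p$ has rank $k-1$, since its nonzero entries are

$$M_{jj}=\frac{\mu_{j+1}-\mu_j}{2(p_j-p_{j-1})},\qquad M_{j+1,j}=\frac{\mu_{j+1}-\mu_j}{2(p_{j+1}-p_j)},\qquad 1\le j<k .$$

The assumptions concern $B$, but the sampling error is easier to handle in $W$. To pass between the two, define

$$U(\tau)=B(p)-B(p+\tau)\ge0,\qquad T_j(c)=F\big(\tfrac12(c_j+c_{j+1})\big),\quad 1\le j<k .$$

**Lemma 1.** *Assume (H1)–(H3). Then $\hat\mu_n$ minimizes $W_n$, $\hat\mu_n\to\mu$ a.s., and $\hat p_n=T(\hat\mu_n)+O_p(n^{-1/2})$. For $t$ near $p$,*

$$W(\mu(t))-W(\mu)\le U(t-p).\tag{2}$$

*For $c$ near $\mu$ and $t=T(c)$,*

$$W(c)-W(\mu)=U(t-p)+\sum_j(t_j-t_{j-1})\,(c_j-\mu_j(t))^2 .\tag{3}$$

The second lemma is a univariate form of Pollard's linearization [6]. Let $\xi_n\in\mathbb R^k$ have the centered components

$$\xi_{nj}=2n^{-1/2}\sum_{i=1}^n(X_i-\mu_j)\,1\{X_i\in C_j\}.$$

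**Lemma 2.** *Assume (H1)–(H3). If $c=c^{(n)}$ is random and tends to $\mu$ in probability, then*

$$\sqrt n\,[W_n(c)-W_n(\mu)]=\sqrt n\,[W(c)-W(\mu)]-(\xi_n+o_p(1))^T(c-\mu).$$

## 3. Weak Limit Theorems for k ≥ 2

From now on the nonnegative definite matrix $A=\nabla^2U(0)$ is singular. By (1) it is tridiagonal, with $A_{j,j+1}=-(\mu_{j+1}-\mu_j)M_{j+1,j+1}\ne0$. A null vector is therefore determined by its first coordinate, so the kernel is spanned by a unit vector $e$.

For $t$ near $p$ the smallest eigenvalue of $\nabla^2U(t-p)=-\nabla^2B(t)$ is then simple. Let $e(t)$ be its unit eigenvector with $e^Te(t)>0$. The last assumption of [9] is the following.

**(H4)** $A$ is singular, and there is an increasing function $r$ on a neighborhood of $0$ such that

(a) $e^T\nabla U(x\,e(t))/r(x)\to1$ as $x\to0$ with $t-p=O(x)$;

(b) for $s$ in a dense subset of $[0,\infty)$, the ratio $r(sx)/r(x)$ has limits in $[0,\infty]$ as $x\to0^+$ and as $x\to0^-$.

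Taking $t=p$ in (a) shows that $r(x)=o(x)$ and that $xr(x)>0$ for small $x\ne0$. Define

$$R(x)=\int_0^xr(y)\,dy,\qquad b_n^\pm=\inf\{x>0:|r(\pm x)|\ge n^{-1/2}\}.$$

Then $R$ is convex and positive off $0$, and $0<b_n^\pm\to0$. Below, $s^\infty$ means $0$ for $s<1$ and $\infty$ for $s>1$.

**Proposition 1.** *Under (H1)–(H4) there are $\alpha_\pm\in[1,\infty]$ such that, for all positive $s\neq1$,*

$$\lim_{x\to0^\pm}\frac{r(sx)}{r(x)}=s^{\alpha_\pm},\qquad\lim_{n\to\infty}\sqrt n\,|r(\pm sb_n^\pm)|=s^{\alpha_\pm}.\tag{4}$$

*Proof.* Feller [1, Section VIII.8, Lemma 1] shows that if $h$ is positive and monotone, and $h(sy)/h(y)$ converges in $[0,\infty]$ as $y\to\infty$ for a dense set of $s$, then the limit is $s^\rho$ for some $\rho\in[-\infty,\infty]$. Monotonicity extends the convergence to all $s>0$. Taking $h(y)=|r(\pm1/y)|$ gives the first limit. If $\alpha_\pm<1$, then $|r(\pm2^{-i})|/2^{-i}$ would eventually increase, contrary to $r(x)=o(x)$.

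The second limit follows from the first and from

$$|r(\pm(1-\varepsilon)b_n^\pm)|<n^{-1/2}\le|r(\pm(1+\varepsilon)b_n^\pm)|,$$

on letting $n\to\infty$ and then $\varepsilon\to0$. ∎

Condition (H4)(a) controls only one component of the gradient, and only at special points. The next lemma turns it into a bound on $U$ in every direction.

**Lemma 3.** *Assume (H1)–(H4). As $x\to0$,*

$$U(xe)\sim R(x)\qquad\text{and}\qquad U(x\theta)\ge(1-o(1))R(x),$$

*uniformly over unit vectors $\theta$ with $e^T\theta\ge0$.*

*Proof.* The first assertion follows by integrating (H4)(a) with $t=p$. For the second, let $x>0$. The other case follows on replacing $U(\tau)$ by $U(-\tau)$ and $r(x)$ by $-r(-x)$.

Consider the expression familiar from the Legendre transform,

$$K(\tau)=\tau^T\nabla U(\tau)-U(\tau)=\tfrac12\tau^TA\tau+o(|\tau|^2).$$

It satisfies

$$\nabla K(\tau)=\nabla^2U(\tau)\,\tau,\qquad\frac d{ds}\,\frac{U(s\theta)}s=\frac{K(s\theta)}{s^2}.\tag{5}$$

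Let $\tau$ minimize $K$ on the hemisphere $\{|\tau|=s,\ e^T\tau\ge0\}$. Since $K(\tau)\le K(se)=o(s^2)$, one has $\tau/s\to e$ as $s\to0$. In particular $\tau$ is not on the rim for small $s$.

By Lagrange's rule and (5), $\tau$ is an eigenvector of $\nabla^2U(\tau)$. Its eigenvalue tends to $e^TAe=0$, so it is the smallest one. Thus $\tau=s\,e(p+\tau)$, and (H4)(a) applies at $\tau$:

$$e^T\nabla U(\tau)\sim r(s).$$

Put $y=e^T\tau$, so that $y\le s$ and $y\sim s$. Near $0$ the function $U$ is convex in directions orthogonal to $e$, because $A$ is positive definite on $e^\perp$. Hence $U(ye)\ge U(\tau)+(ye-\tau)^T\nabla U(\tau)$, which gives

$$K(\tau)\ge y\,e^T\nabla U(\tau)-U(ye)\ge(1-o(1))\,s\,r(s)-(1+o(1))R(s).$$

By (4), $R(s)\le\frac s2[r(s/2)+r(s)]\le(\frac34+o(1))\,s\,r(s)$. The last bound is therefore $(1-o(1))[s\,r(s)-R(s)]$. It holds on the whole hemisphere, since $\tau$ is a minimizer. Now (5) yields

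$$\frac{U(x\theta)}x=\int_0^x\frac{K(s\theta)}{s^2}\,ds\ge(1-o(1))\int_0^x\frac{s\,r(s)-R(s)}{s^2}\,ds=(1-o(1))\frac{R(x)}x .\qquad∎$$

By the central limit theorem, $\xi_n=O_p(1)$ and

$$Z_n:=\xi_n^TMe\Rightarrow Z\sim N(0,\sigma^2),\qquad\sigma^2=4\sum_{j=1}^k(Me)_j^2\int_{C_j}(x-\mu_j)^2\,dF .$$

Here $\sigma>0$, because $Me\ne0$ and each integral is positive by (H3).

**Theorem 1.** *Assume (H1)–(H4). There are real random variables $x_n$ such that*

$$\hat p_n-p=x_n(e+o_p(1)),\qquad\hat\mu_n-\mu=x_n(Me+o_p(1)),\tag{6}$$

*and, for all positive $s\ne1$,*

$$P(\pm x_n>s\,b_n^\pm)\to P(Z>s^{\alpha_\pm}).\tag{7}$$

*Proof.* The relations below are understood on events whose probability tends to one. Put

$$\delta_n=\hat\mu_n-\mu,\qquad\tau_n=T(\hat\mu_n)-p,\qquad\Delta_n=W(\hat\mu_n)-W(\mu).$$

Let $x_n=|\tau_n|$ if $e^T\tau_n\ge0$, and $x_n=-|\tau_n|$ otherwise. By Lemma 1 all these quantities tend to zero, and $\Delta_n\ge U(\tau_n)\ge0$.

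For any random $y_n=o_p(1)$ one has $W_n(\hat\mu_n)\le W_n(\mu(p+y_ne))$. By Lemma 2 and (2), this implies

$$\sqrt n\,\Delta_n-(\xi_n+o_p(1))^T\delta_n\le\sqrt n\,U(y_ne)-(Z_n+o_p(1))\,y_n.\tag{8}$$

The proof consists of three choices of $y_n$.

*The error is larger than $n^{-1/2}$.* Since $U(ye)=o(y^2)$, there are constants $\ell_n\to\infty$ with $\ell_n=o(\sqrt n)$ and $nU(\pm\ell_nn^{-1/2}e)\to0$. Take $y_n=\ell_nn^{-1/2}\operatorname{sign}Z_n$ in (8) and discard $\Delta_n$. This gives

$$\ell_n(|Z_n|+o_p(1))\le O_p(1)\,\sqrt n\,|\delta_n|.$$

As $P(Z=0)=0$, it follows that $\sqrt n\,|\delta_n|\to\infty$ in probability.

*The error points along $e$.* Taking $y_n=0$ now gives $\Delta_n=O_p(n^{-1/2}|\delta_n|)=o_p(|\delta_n|^2)$. Both terms on the right of (3) are nonnegative, so

$$\hat\mu_n-\mu(p+\tau_n)=o_p(|\delta_n|),\qquad U(\tau_n)=o_p(|\delta_n|^2).$$

The first relation implies $|\delta_n|=O_p(|\tau_n|)$ and $\delta_n=M\tau_n+o_p(|\tau_n|)$. The second then implies $\tau_n^TA\tau_n=o_p(|\tau_n|^2)$, that is, $\tau_n=x_n(e+o_p(1))$. Also $\sqrt n\,|x_n|\to\infty$ in probability, while $\hat p_n-p=\tau_n+O_p(n^{-1/2})$. This proves (6).

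*The size of the error.* Take $y_n=\lambda x_n$, with $\lambda>0$ fixed and $\lambda\ne1$. By (6), (8) and Lemma 3,

$$\sqrt n\,\big[(1+o_p(1))R(x_n)-(1+o_p(1))R(\lambda x_n)\big]\le(1-\lambda)\,x_n\,(Z_n+o_p(1)).$$

By convexity, the smaller of $R(x_n)$ and $R(\lambda x_n)$ is at most $\min(\lambda,1/\lambda)$ times the larger. The bracket is therefore $(1+o_p(1))[R(x_n)-R(\lambda x_n)]$. Convexity also gives $R(x_n)-R(\lambda x_n)\ge(1-\lambda)x_n\,r(\lambda x_n)$. Since $Z_n=O_p(1)$, it follows that

$$(1-\lambda)\,x_n\,\big[\sqrt n\,r(\lambda x_n)-Z_n+o_p(1)\big]\le0 .\tag{9}$$

Choose $\lambda<1<\lambda'$ close to $1$. By (9) and the monotonicity of $r$:

- if $x_n>sb_n^+$, then $Z_n\ge\sqrt n\,r(\lambda sb_n^+)+o_p(1)$;
- if $0<x_n\le sb_n^+$, then $Z_n\le\sqrt n\,r(\lambda'sb_n^+)+o_p(1)$;
- if $x_n<0$, then $Z_n\le o_p(1)$.

Since $P(x_n=0)\to0$, these statements and (4) give

$$P(Z>(\lambda's)^{\alpha_+})\le\liminf P(x_n>sb_n^+)\le\limsup P(x_n>sb_n^+)\le P(Z\ge(\lambda s)^{\alpha_+}).$$

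Letting $\lambda,\lambda'\to1$ proves (7) with the upper sign. The lower sign follows from (9) in the same way, because $-Z$ has the law of $Z$. ∎

A single norming sequence requires the two scales to be compatible.

**(H5)** $b_n^-/b_n^+$ converges to some $\kappa\in[0,\infty]$.

This holds, for instance, when $r$ is odd. Put $\beta_\pm=1/\alpha_\pm\in[0,1]$ and $Z^\pm=\max(\pm Z,0)$, and adopt the convention $0^0=0$.

**Theorem 2.** *Assume (H1)–(H4).*

*(i) Suppose that (H5) holds. Let $a_n=1/b_n^+$ if $\kappa<\infty$, and $a_n=1/b_n^-$ if $\kappa=\infty$. Then $a_n\to\infty$ and, jointly,*

$$a_n(\hat p_n-p)\Rightarrow Xe,\qquad a_n(\hat\mu_n-\mu)\Rightarrow XMe,$$

*where*

$$X=\begin{cases}(Z^+)^{\beta_+},&\kappa=0,\\ (Z^+)^{\beta}-\kappa\,(Z^-)^{\beta},&0<\kappa<\infty,\\ -(Z^-)^{\beta_-},&\kappa=\infty.\end{cases}$$

*In the middle case $\beta=\beta_+=\beta_-$.*

*(ii) If $a_n(\hat p_n-p)$ converges weakly for some constants $a_n>0$, and the limit is not almost surely zero, then (H5) holds.*

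*Proof.* Suppose that $a_nb_n^\pm\to\gamma_\pm<\infty$, possibly along a subsequence. By (7) and monotonicity in $s$,

$$P(\pm a_nx_n>s)\to P(\gamma_\pm(Z^\pm)^{\beta_\pm}>s)$$

for all positive $s\ne\gamma_\pm$. Hence

$$a_nx_n\Rightarrow\gamma_+(Z^+)^{\beta_+}-\gamma_-(Z^-)^{\beta_-}.\tag{10}$$

Together with (6), this gives the convergence in (i). The second limit in (4) shows that $b_{4n}^\pm/b_n^\pm\to2^{-\beta_\pm}$. Thus $0<\kappa<\infty$ forces $\beta_+=\beta_-$.

In (ii), (6) shows that $a_nx_n$ has a weak limit $X$ that is not almost surely zero. By (7) and tightness, the sequences $a_nb_n^\pm$ are bounded. By (10), the law of $X$ determines every subsequential limit $(\gamma_+,\gamma_-)$, and this pair is not $(0,0)$. Both sequences therefore converge, and their ratio converges in $[0,\infty]$. ∎

*Remark 1.* With positive exponents, (i) gives the first three forms of $X$ in [9, Theorem 2]. With exponent $0$ it gives the remaining three, namely the laws with equal masses on $\{1,0\}$, $\{1,-\kappa\}$ and $\{-1,0\}$. The assertion about $\hat\mu_n$ is [9, Corollary 2]. In [9] the variance of $Z$ is written as a quadratic form in $e$. Its value does not affect the assertion, since multiplying $a_n$ by a constant replaces $\sigma$ by any other positive number.

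*Remark 2.* The constants $a_n^\pm$ of [9] correspond to $1/b_n^\pm$. The last step of the proof there covers the cases in which $a_n^+/a_n^-$ tends to zero, to infinity, or to a positive number. These are the cases allowed by (H5).

## 4. The Double Exponential Distribution and a Counterexample

In this section $k=2$, so $e(t)=1$ and (H4)(a) reads $-B'(p+x)\sim r(x)$. If $F$ has mean zero and $L(t)=\int_0^tQ$, then

$$B(t)=\frac{L(t)^2}{t(1-t)}.\tag{11}$$

**Example 1.** For the density $\frac12\exp(-|x|)$, the split function $B_0$ is symmetric about $\frac12$. For $t<\frac12$ one has $Q(t)=\log2t$ and

$$B_0'(t)=\frac{(1-\log2t)(2t-1-\log2t)}{(1-t)^2}>0 .$$

Hence (H1)–(H5) hold with $p=\frac12$ and $r(x)=8x|x|$. Here $\mu=(-1,1)^T$, $M=(2,2)^T$, $\sigma=4$ and $b_n^\pm=8^{-1/2}n^{-1/4}$. With $N$ standard normal, Theorem 2 gives

$$n^{1/4}(\hat p_n-\tfrac12)\Rightarrow2^{-1/2}\operatorname{sign}(N)\sqrt{|N|},\qquad n^{1/4}(\hat\mu_n-\mu)\Rightarrow\sqrt2\,\operatorname{sign}(N)\sqrt{|N|}\;(1,1)^T .$$

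This recovers [9, Theorem 1].

**Example 2.** Conditions (H1)–(H4) do not imply (H5). Let $u\ge0$ be a $C^2$ function that vanishes outside $(0,\frac14)$ and equals $x^3(2+\sin\log\log(1/x))$ for small $x>0$. For small $\eta>0$ put

$$B(t)=B_0(t)-\eta\,u(t-\tfrac12),\qquad L(t)=-\sqrt{t(1-t)B(t)} .$$

When $\eta=0$, $L''(t)=1/\min(t,1-t)\ge2$. The perturbation of $L$ is supported in $[\frac12,\frac34]$ and tends to zero in $C^2$ with $\eta$. So $\eta>0$ can be fixed with $L''\ge1$.

Then $Q=L'$ is a quantile function with positive continuous derivative, mean zero, and double exponential tails. By (11) its split function is $B$. Since $B\le B_0$ with equality at $\frac12$, conditions (H1)–(H3) hold with $p=\frac12$. Furthermore $-B'(\frac12+x)\sim r(x)$, where

$$r(x)=\begin{cases}x^2h(x),&x>0,\\-8x^2,&x\le0,\end{cases}\qquad h(x)=8+3\eta\,(2+\sin\log\log(1/x)).$$

Because $xh'(x)\to0$, the function $r$ is increasing near $0$, and (H4) holds with $\alpha_\pm=2$. However,

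$$b_n^-/b_n^+=\sqrt{h(b_n^+)/8},\qquad\log\log(1/b_n^+)=\log\log n-\log4+o(1),$$

so the ratio oscillates. By Theorem 2(ii), no choice of $a_n>0$ gives $a_n(\hat p_n-\frac12)$ a weak limit other than zero.

## Appendix

*Proof of Lemma 1.* Following Lloyd [4], treat the partition and the centers as separate variables. For $t\in\bar V_k$ let

$$J(t,c)=\sum_j\int_{t_{j-1}}^{t_j}(Q-c_j)^2=\operatorname{Var}F-B(t)+\sum_j(t_j-t_{j-1})(c_j-\mu_j(t))^2.\tag{A1}$$

Always $W(c)\le J(t,c)$. Suppose that $c_1<\dots<c_k$, and put $m_j=(c_j+c_{j+1})/2$. Equality holds exactly when almost every value of $Q$ is assigned to a nearest center, that is, when

$$F(m_j-)\le t_j\le F(m_j),\qquad1\le j<k.\tag{A2}$$

In particular $W(c)=J(T(c),c)$. Since $T(\mu)=p$, one has $W(\mu)=\operatorname{Var}F-B(p)$. Relations (2) and (3) follow.

Consistency is proved by the $L^2$ argument of Pollard [7]. Almost surely $Q_n\to Q$ almost everywhere and $\|Q_n\|_2\to\|Q\|_2$, by the strong law. Hence $\|Q_n-Q\|_2\to0$.

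By (A1), $(\operatorname{Var}F-B(t))^{1/2}$ is the $L^2$ distance from $Q$ to the space of step functions with jumps at $t$. Replacing $Q$ by $Q_n$ changes this distance by at most $\|Q_n-Q\|_2$. Thus $B_n\to B$ uniformly on $\bar V_k$. The point $p$ is the only maximizer of $B$ on this compact set, because a maximizer on the boundary could be refined to infinitely many in $V_k$. Therefore $\hat p_n\to p$ and $\hat\mu_n\to\mu$ almost surely.

Finally, (A1) and (A2) apply to $F_n$ as well, with $J_n$ in place of $J$. For $c_1<\dots<c_k$ they give

$$W_n(c)\ge\operatorname{Var}F_n-B_n(\hat p_n)=J_n(\hat p_n,\hat\mu_n)\ge W_n(\hat\mu_n).$$

By symmetry and continuity of $W_n$, the vector $\hat\mu_n$ is a minimizer. For large $n$ one may take $c=\hat\mu_n$, which forces equality throughout. So $\hat p_n$ satisfies (A2) for $F_n$ at the midpoints of $\hat\mu_n$. Since $F$ is continuous at these midpoints for large $n$, each coordinate of $\hat p_n-T(\hat\mu_n)$ is bounded in absolute value by $\sup|F_n-F|=O_p(n^{-1/2})$. ∎

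*Proof of Lemma 2.* Let $\nu_n=\sqrt n(F_n-F)$. By Donsker's theorem [11, Theorem 19.3], $\nu_n$ converges weakly in the uniform norm to a Brownian bridge composed with $F$. Since $F$ is continuous at $q_j$, it follows that

$$\sup|\nu_n|=O_p(1),\qquad\sup_{|x-q_j|\le\varepsilon_n}|\nu_n(x)-\nu_n(q_j)|=o_p(1)\quad\text{if }\varepsilon_n=o_p(1).\tag{A3}$$

Let $c$ be near $\mu$, with midpoints $m_j$, and put $I_j=(\min(q_j,m_j),\max(q_j,m_j)]$. Only points of the $I_j$ change groups when $\mu$ is replaced by $c$, and

$$\min_j(x-c_j)^2=\sum_{j\le k}(x-c_j)^2\,1_{C_j}(x)-2\sum_{j<k}(c_{j+1}-c_j)\,|x-m_j|\,1_{I_j}(x).$$

Subtract the same identity for $c=\mu$ and integrate against $d\nu_n$, treating the last sum by parts. The result is

$$\begin{aligned}\sqrt n\,[(W_n-W)(c)-(W_n-W)(\mu)]={}&-\xi_n^T(c-\mu)+\sum_{j\le k}(c_j-\mu_j)^2\int_{C_j}d\nu_n\\&-2\sum_{j<k}(c_{j+1}-c_j)\int_{q_j}^{m_j}[\nu_n(x)-\nu_n(q_j)]\,dx .\end{aligned}$$

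Since $|m_j-q_j|\le|c-\mu|$, both sums are $o_p(|c-\mu|)$ by (A3). ∎
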